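# Streaming $k$-Means Clustering with Few Fallbacks

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how often sequential $k$-means must be restarted by a batch algorithm. The OnlineCC algorithm of Zhang, Tangwongsan and Tirthapura answers a query in constant time unless it "falls back" to a coreset, but no bound on the number of fallbacks was given. We show that there are $O(k\log(n\Delta))$ on every stream of $n$ points over which the optimal cost grows by a factor $\Delta\ge2$. If each fallback returns the centroids of a constant-factor clustering, there are $O(k\log\Delta)$, however long the stream. Both bounds are tight. The proofs also reduce the total online sensitivity of $k$-means and $k$-median from $k\log^2$ to the optimal $k\log$, and show that following the leader is an optimal deterministic algorithm for online $k$-means, up to a constant factor.

## 1 Introduction

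Clustering a data stream requires a choice between speed and accuracy. MacQueen's sequential $k$-means [1] moves the nearest center toward each arriving point. Its centers are always ready, but they can be arbitrarily bad. Methods based on coresets [2], [3], [4] have provable accuracy, but they run a batch solver such as $k$-means++ [5] at each query.

Zhang, Tangwongsan and Tirthapura [6] combine the two in their OnlineCC algorithm. It runs sequential $k$-means and tracks an estimate of the cost. When a query finds that the estimate has grown by a factor $\alpha$, the algorithm *falls back*: it reclusters a coreset and resumes from the new centers. OnlineCC is the fastest of their algorithms in experiments, and its query cost is listed as "usually $O(1)$". Their analysis, however, allows a fallback at every query. We ask: **how many fallbacks can a stream cause?**

It is tempting to argue that each fallback multiplies the cost by $\alpha$. This is false, because reclustering brings the cost back down. A stream can cause many fallbacks while the optimal cost does not change at all.

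### 1.1 Our Contributions

Let $n$ be the number of points and $\Delta$ the ratio of the final optimal cost to the initial one. Let $\gamma\approx\alpha-1$ be the slack in the fallback test, and $\beta$ the expected approximation factor of the solver. Table 1 summarizes the results. None of the bounds depends on the dimension or on the query times.

| Quantity | Previous bound | This paper |
|---|---|---|
| Fallbacks of OnlineCC, any solver | none stated | $O\big(\frac k\gamma\log(n\Delta)\big)$ |
| Fallbacks when the solver returns centroids | none stated | $O\big(\frac k\gamma\log(2\beta\Delta)\big)$ |
| Total online sensitivity, aspect ratio $\Gamma$ | $O(k\log^2(n\Gamma))$ [7] | $O(k\log(n\Gamma))$ |
| Loss of following the leader, diameter $R$ | linear regret is possible [8] | $O(k\,(\mathrm{OPT}+R^2))$ |

*Table 1. Summary of results.*

The first row covers OnlineCC with an arbitrary coreset construction. The second needs a small change, which we call *centroidal* OnlineCC. It shows what the sequential updates are good for: without them, even an exact solver can be called arbitrarily often while $\Delta\le 3/2$.

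Both fallback bounds hold for streams that depend on earlier answers. For constant $\beta$ they are attained on a fixed stream by every deterministic solver. The first is also attained by $k$-means++ on an adaptive stream. For randomized solvers on fixed streams our lower bound is weaker, by a factor $\log(\beta k)$ when $\gamma$ is constant.

### 1.2 Related Work

Consistent clustering counts how many centers an algorithm replaces. Lattanzi and Vassilvitskii [9] achieve $O(k^2\log^4 n)$ replacements for polynomial aspect ratio, and Fichtenberger et al. [10] achieve $k\cdot\mathrm{polylog}(n\Gamma)$. These algorithms are designed for that purpose, and their bounds do not apply to OnlineCC.

The closest earlier result is that of Cohen-Addad, Woodruff and Zhou [7]. They bound the sum of online sensitivities, which governs the number of points kept by online sensitivity sampling (see also [11]). Theirs is the best bound we know of. With Lemma 1 below, it would give $O(\frac k\gamma\log^2(n\Gamma))$ fallbacks. The square comes from paying $k\log n$ each time the optimum doubles. We pay $O(k)$ per doubling, and $k\log n$ only once.

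In online $k$-means, an algorithm posts centers and then pays the squared distance to the next point. Cohen-Addad et al. [8] show that following the leader can have linear regret; we know of no earlier bound on its competitive ratio. Bhattacharjee et al. [12] obtain a constant ratio, plus a data-dependent term, with $k\cdot\mathrm{polylog}\,n$ centers. For related objectives in a known finite metric, Fotakis et al. [13] obtain ratio $O(k)$ with an additive term that grows with time.

We borrow three tools: the radius of Mettu and Plaxton [14], the counting behind linear-size net-trees [15], and the adversary for paging [16].

**Roadmap:** Section 2 fixes notation and Section 3 reviews OnlineCC. Section 4 proves the upper bounds and their consequences. Section 5 proves the lower bounds.

## 2 Preliminaries and Notation

Points lie in $\mathbb R^d$. We write $D(x,y)=\|x-y\|$ and $D(x,C)=\min_{c\in C}D(x,c)$. The closed ball of radius $r$ about $x$ is $B(x,r)$.

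**Problem 1 ($k$-means).** Given a weighted set $P$, find a set $C$ of at most $k$ centers that minimizes $\phi_C(P)=\sum_{x\in P}w(x)D^2(x,C)$.

The *cost of a partition* is the weighted sum of squared distances from the points to the centroids of their parts. It is at least $\phi_C(P)$, where $C$ is the set of centroids.

**Streams:** The stream is $x_1,\dots,x_n$. The multiset of its first $t$ points is $P_t$, and its optimal cost is $\mathrm{OPT}_t$, which is nondecreasing in $t$. The algorithm is initialized at a time $t_0$ with $\mathrm{OPT}_{t_0}>0$, and $\Delta=\mathrm{OPT}_n/\mathrm{OPT}_{t_0}$.

**Coresets:** A weighted set $Q$ is an *$\varepsilon$-coreset* of $P$ if $|\phi_C(Q)-\phi_C(P)|\le\varepsilon\,\phi_C(P)$ for every set $C$ of at most $k$ centers.

We use two standard facts.

**Fact 1.** Adding a point of weight $1$ to a part of weight $w$ and centroid $c$, at distance $\delta$ from $c$, raises the cost of the part by $\frac{w}{w+1}\delta^2$.

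**Fact 2 (Hardy's inequality [17]).** For nonnegative reals $a_i$,
$$\sum_{W\ge1}\Big(\frac{a_1+\dots+a_W}{W}\Big)^2\le4\sum_i a_i^2 .$$

## 3 The Online Coreset Cache

Algorithm 1 restates OnlineCC. A background structure, the cached coreset tree in [6], supplies an $\varepsilon$-coreset on request, with $\varepsilon\le1/2$. The weights of the centers are left implicit in [6]; we take them to be the weights of their clusters.

> **Algorithm 1: OnlineCC**
>
> **Fallback.** Obtain an $\varepsilon$-coreset $Q$ of the points so far. Run the solver on $Q$ to get at most $k$ centers $C$. Let $w_c$ be the weight of the points of $Q$ nearest to $c$. Set $\phi_{prev}\gets\phi_C(Q)$ and $S\gets0$.
>
> **Update($x$).** Let $c$ be the center nearest to $x$. Set $S\gets S+D^2(x,c)$, then $c\gets(w_c c+x)/(w_c+1)$, then $w_c\gets w_c+1$. Pass $x$ to the background structure.
>
> **Query.** If $\phi_{prev}/(1-\varepsilon)+S>\alpha\,\phi_{prev}$, call Fallback. Return $C$.

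We initialize by calling Fallback at time $t_0$, and let $F$ be the number of later calls. An *epoch* runs from one call to the next.

With $\gamma=\alpha-1/(1-\varepsilon)$, the test reads $S>\gamma\,\phi_{prev}$. We assume $0<\gamma\le1$; for larger $\gamma$, the upper bounds for $\gamma=1$ apply. The solver is *$\beta$-accurate*, for $\beta\ge1$, if a call at time $t$ gives $\mathbb E[\phi_{prev}]\le\beta\,\mathrm{OPT}_t$, conditioned on the past. For $k$-means++ we may take $\beta=8(1+\varepsilon)(\ln k+2)$ [5].

**The centroidal variant:** In centroidal OnlineCC, a fallback produces a partition of $P_t$ into at most $k$ parts. The centers are the centroids, the weights are the sizes, and $\phi_{prev}$ is the cost of the partition. We set $\varepsilon=0$ in the test.

This needs no access to old points if the summary is built by moving points to representatives, as in [2], [3], [4] and the experiments of [6]. Store with each representative the number of points it stands for, their sum, and the sum of their squared norms. Any clustering of the representatives then gives a partition of $P_t$, with its exact centroids and cost.

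The following lemma relates the estimate to the true cost. Its first part does not assume that the solver returns centroids.

**Lemma 1.** *At every time $t$, the current centers $C$ satisfy $\phi_C(P_t)\le4(\phi_{prev}+S)$. In the centroidal variant, they are the centroids of a partition of $P_t$ of cost at most $\phi_{prev}+S$.*

*Proof.* The second claim follows from Fact 1 by induction.

For the first, let the epoch start at time $a$, and let $X=P_t\setminus P_a$. Let $c^0$ be the position of center $c$ at time $a$, and $w^0_c$ its weight then. Then $c$ is the centroid of a point of weight $w_c^0$ at $c^0$ together with the points of $X$ assigned to $c$. By Fact 1,
$$M+\phi_C(X)\le S,\qquad\text{where } M=\sum_c w^0_c\|c-c^0\|^2 .$$
Sending each point of $Q$ to the new position of its old center gives $\phi_C(Q)\le2\phi_{prev}+2M$. Hence $\phi_C(P_t)\le2\phi_C(Q)+\phi_C(X)\le4(\phi_{prev}+S)$. ∎

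## 4 Bounding the Number of Fallbacks

A point that is expensive to serve has few earlier points near it, since those would be expensive too. Its arrival makes its neighborhood denser. We count how often this can happen, over all locations and all scales of distance.

### 4.1 Cells and Charges

A *scale* is a number $2^i$ with $i\in\mathbb Z$. Fix a set $Z$ of at most $k$ points. Let $p(r)$ be the largest size of a subset of $Z$ whose pairwise distances exceed $r$.

For each scale $r$, choose a subset $Y_r\subseteq Z$ that attains $p(r/8)$. Assign each point of $Z$ to a nearest point of $Y_r$, which is within distance $r/8$ by maximality. The points assigned to $z\in Y_r$ form the *cell* $(z,r)$.

A cell is *isolated* if its distance to the rest of $Z$ exceeds $8r$, or if it is all of $Z$. Otherwise it is *crowded*.

**Lemma 2.** *There are at most $16k$ crowded cells over all scales. The isolated cells form fewer than $2k$ distinct subsets of $Z$.*

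*Proof.* Let $q_r$ be the number of crowded cells of scale $r$. Join two of them if they are within distance $8r$. This graph has no isolated vertex. Two-color a spanning tree of each component and choose the smaller color class. At most $q_r/2$ cells are chosen, and every crowded cell is chosen or adjacent to a chosen cell.

Thus every point of a crowded cell is within $16r$ of the center of a chosen cell. A subset of $Z$ with pairwise distances above $32r$ therefore has at most $q_r/2$ points in crowded cells. It has at most one in each isolated cell. So
$$p(32r)\le p(r/8)-q_r/2 .$$
The two arguments of $p$ differ by a factor $2^8$. Summing over scales telescopes to $\sum_r q_r\le 2\cdot8k$.

If isolated cells of scales $r\le r'$ intersect, the first lies inside the second, since its diameter is less than $8r'$. So the isolated cells form a laminar family, which has fewer than $2k$ members. ∎

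Now fix $\lambda>0$ and a time $\tau$ with $\phi_Z(P_\tau)\le\lambda$. For $y\in P_\tau$, let $z(y)$ be a nearest point of $Z$ and let $e(y)=D(y,Z)$. Suppose that some times $t\le\tau$ have been given scales $r_t$ such that
$$r_t^2\le\lambda\qquad\text{and}\qquad r_t^2\,\big|P_{t-1}\cap B(x_t,r_t/2)\big|\le\lambda. \tag{1}$$
Call such a time an *outlier* if $e(x_t)>r_t/8$. Otherwise, *charge* $r_t^2$ to the cell of scale $r_t$ that contains $z(x_t)$. A point charged to $(z,r)$ lies in $B(z,r/4)$.

**Lemma 3.** *The outliers have $\sum r_t^2\le64\lambda$. Each cell receives a total charge of at most $2\lambda$.*

*Proof.* The first claim follows from $\sum_y e(y)^2\le\lambda$. The points charged to $(z,r)$ are within $r/2$ of one another. By (1), applied to the last of them, there are at most $\lambda/r^2+1\le2\lambda/r^2$. ∎

### 4.2 OnlineCC with Arbitrary Coresets

Let $C_{t_0},\dots,C_{n-1}$ be *any* sets of at most $k$ centers each, and define
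$$s_t=\min\Big\{1,\ \frac{D^2(x_t,C_{t-1})}{\phi_{C_{t-1}}(P_{t-1})}\Big\}\qquad(t_0<t\le n).$$
We bound $\sum_t s_t$ by a potential that counts cells holding many points. The reference set $Z$ must change as the optimum grows. The key point is that each change loses only $O(k)$ of the potential, although the potential can be as large as $k\log n$.

**Phases:** Rescale so that $\mathrm{OPT}_{t_0}=1$, and put $\lambda_j=4^j$. Let $\tau_0=t_0$. For $j\ge1$, let $\tau_j$ be the last time $t\le n$ with $\mathrm{OPT}_t<\lambda_j$. Phase $j$ is the interval $(\tau_{j-1},\tau_j]$, which may be empty. The stream is covered by $J\le1+\log_4\Delta$ phases. Choose a set $Z_j$ of at most $k$ points with $\phi_{Z_j}(P_{\tau_j})\le\lambda_j$.

**The potential:** Let $f_t(z,r)=r^2\,|P_t\cap B(z,r)|$. It is nondecreasing in $t$, and
$$f_t(z,2r)\ge4f_t(z,r). \tag{2}$$
Let $\rho^j_t(z)$ be the least scale $r$ with $f_t(z,r)>\lambda_j$. This is a rounded form of the radius in [14], and it is nonincreasing in $t$.

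A cell $(z,r)$ of $Z_j$ is *saturated* at time $t$ if $\rho^j_t(z)\le r\le\sqrt{\lambda_j}$. Let $\Phi_j(t)$ be the number of saturated cells. Since $\rho_t^j(z)>\sqrt{\lambda_j/n}$,
$$0\le\Phi_j(t)\le k\big(1+\tfrac12\log_2n\big). \tag{3}$$

**Lemma 4.** *The sum of $s_t$ over phase $j$ is at most $32\big(\Phi_j(\tau_j)-\Phi_j(\tau_{j-1})\big)+O(k)$.*

*Proof.* Write $a=\tau_{j-1}$ and $b=\tau_j$, and drop the index $j$. Set aside the first time of the phase, which contributes at most $1$, and all times with $s_t=0$.

For each remaining $t$, write $\phi=\phi_{C_{t-1}}(P_{t-1})$ and $\delta=D(x_t,C_{t-1})$. We have $\phi\ge\mathrm{OPT}_{t-1}\ge\lambda/4$. Choose the scale $r_t$ with
$$2r_t\le\sqrt{s_t\lambda}<4r_t .$$
Then $\delta^2\ge s_t\phi\ge r_t^2$, so every point of $B(x_t,r_t/2)$ is at distance at least $\delta/2$ from $C_{t-1}$. The ball therefore holds at most $4\phi/\delta^2\le4/s_t\le\lambda/r_t^2$ points of $P_{t-1}$. This proves (1), so Lemma 3 applies with $\tau=b$.

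Suppose time $t$ is charged to $(z,r)$. Then $B(z,r/4)\subseteq B(x_t,r/2)$, and (1) gives $f_a(z,r/4)\le\lambda$. Hence $r\le2\rho_a(z)$. There are three cases.

*Case I: $r<\rho_b(z)$.* The charge on the cell is at most $f_b(z,r)$. By (2), this is at most $\lambda\,(2r/\rho_b(z))^2$. These cells receive at most $4\lambda/3$ in total for each $z$.

*Case II: $\rho_b(z)\le r<\rho_a(z)$.* The cell becomes saturated during the phase. There are at most $\Phi(b)-\Phi(a)$ such cells.

*Case III: $r\in\{\rho_a(z),2\rho_a(z)\}$.* There are at most $2k$ such cells.

By Lemma 3,
$$\sum_t r_t^2\le64\lambda+\tfrac43k\lambda+2\lambda\big(\Phi(b)-\Phi(a)+2k\big).$$
The lemma follows from $s_t<16r_t^2/\lambda$. ∎

**Lemma 5.** *For $1\le j<J$, we have $\Phi_j(\tau_j)\le\Phi_{j+1}(\tau_j)+19k$.*

*Proof.* Let $t=\tau_j$, and consider the saturated cells of $Z_j$. Discard the crowded ones and those with $r=\rho^j_t(z)$. By Lemma 2, this discards at most $17k$ cells.

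For a remaining cell $(z,r)$, inequality (2) gives $f_t(z,r)>4\lambda_j=\lambda_{j+1}$. Since $\phi_{Z_{j+1}}(P_t)\le\lambda_{j+1}$, some point of $P_t\cap B(z,r)$ is within $r$ of $Z_{j+1}$. So $Z_{j+1}$ has a cell $(z',r)$ with $D(z,z')\le3r$. Map $(z,r)$ to this cell.

The map is injective, because centers of distinct isolated cells of scale $r$ are more than $8r$ apart. Also $B(z',4r)\supseteq B(z,r)$, so $\rho^{j+1}_t(z')\le4r$. Thus $(z',r)$ is saturated unless $\rho_t^{j+1}(z')\in\{2r,4r\}$. At most $2k$ cells of $Z_{j+1}$ are exceptions of this kind. ∎

**Theorem 1.** *For any choice of the sets $C_t$, we have $\sum_{t>t_0}s_t=O(k\log(n\Delta))$. This holds in every metric space.*

*Proof.* By Lemma 5,
$$\sum_{j=1}^J\big(\Phi_j(\tau_j)-\Phi_j(\tau_{j-1})\big)\le\Phi_J(\tau_J)+19kJ .$$
Lemma 4 and (3) now give $\sum_t s_t=O(k\log n+kJ)$. Lemmas 2–5 used only the triangle inequality. ∎

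**Theorem 2.** *For every stream, every sequence of queries and every solver, OnlineCC has $F=O\big(\frac k\gamma\log(n\Delta)\big)$.*

*Proof.* Let $C_{t-1}$ be the centers held when $x_t$ arrives. In an epoch that ends with a fallback, consider the arrivals up to and including the first that makes $S>\gamma\phi_{prev}$. For each of them, Lemma 1 gives $\phi_{C_{t-1}}(P_{t-1})\le8\phi_{prev}$. Their squared distances sum to more than $\gamma\phi_{prev}$, so their values $s_t$ sum to at least $\gamma/8$. Apply Theorem 1. ∎

If a fallback takes time at most $T$, the total query time is therefore $O(1)$ per query plus $O(\frac{kT}\gamma\log(n\Delta))$. This holds however frequent the queries are, and it does not rely on any cache hits.

Theorem 1 also bounds the *online sensitivity* of $x_t$, defined as $\sigma_t=\sup_{|C|\le k}D^2(x_t,C)/\phi_C(P_t)$, with $0/0=0$.

**Corollary 1.** *Consider $n\ge2$ points in a metric space whose nonzero pairwise distances lie in $[1,\Gamma]$. Then $\sum_t\sigma_t=O(k\log(n\Gamma))$. The same bound holds for $k$-median.*

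*Proof.* The $i$-th copy of a location has $\sigma_t\le1/i$. So the times up to the arrival of the $(k+1)$-st distinct location contribute $O(k\log n)$. If that arrival occurs, call its time $t_0$. Then $\mathrm{OPT}_{t_0}\ge1/4$ and $\mathrm{OPT}_n\le n\Gamma^2$. For $t>t_0$, $\sigma_t$ is at most the supremum of $s_t$ over $C_{t-1}$, so Theorem 1 applies. Finally, $k$-median for the metric $D$ is $k$-means for the metric $\sqrt D$. ∎

For $\Gamma\le\mathrm{poly}(n)$ and $n\ge k^2$ this is optimal. If $k$ locations are each repeated $n/k$ times, the $i$-th copy has $\sigma_t=1/i$.

### 4.3 Centroidal OnlineCC: Removing the Stream Length

The term $k\log n$ comes from isolated cells, since one subset of $Z$ can be isolated at many scales. We now show that centroids approach such a subset quickly enough for the charges over all these scales to converge.

**Theorem 3.** *Let $\lambda>0$, and let $I$ be a set of times $t\ge2$. Suppose that for each $t\in I$, the set $C_{t-1}$ consists of the centroids of a partition of $P_{t-1}$ into at most $k$ parts, of cost at most $\lambda$. Then*
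$$\sum_{t\in I}\min\{\lambda,\ D^2(x_t,C_{t-1})\}=O(k\lambda).$$

The partitions at different times need not be related in any way.

*Proof.* Let $\tau=\max I-1$ and $Z=C_\tau$, so that $\phi_Z(P_\tau)\le\lambda$. Set aside the last time in $I$, which contributes at most $\lambda$, and all times that contribute zero. For the others, choose the scale $r_t$ with
$$2r_t\le\min\{\sqrt\lambda,\ D(x_t,C_{t-1})\}<4r_t .$$
Every point of $B(x_t,r_t/2)$ is at distance at least $r_t$ from $C_{t-1}$, so (1) holds. It suffices to show $\sum r_t^2=O(k\lambda)$.

By Lemmas 2 and 3, outliers and crowded cells account for at most $64\lambda+32k\lambda$. Fix one of the fewer than $2k$ sets $A\subseteq Z$ that occur as isolated cells. We show that the isolated cells equal to $A$ receive at most $49\lambda$ together.

Let $g$ be the distance from $A$ to $Z\setminus A$, with $g=\infty$ if $A=Z$. Let $y_1,y_2,\dots$ be the points $y\in P_\tau$ with $z(y)\in A$, in order of arrival. Suppose $x_t=y_{W+1}$ is charged to an isolated cell $(z,r)$ equal to $A$. Then $g>8r$. We claim that
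$$rW\le\sum_{i\le W}e(y_i)+\frac{8\lambda}{g}. \tag{4}$$

*Proof of (4).* Take a part $G$ of the partition of $P_{t-1}$, with centroid $c$. Let $G_{in}$ be its points with $z(y)\in A$, and let $G_{out}$ be the rest. For $y\in G$, put
$$h(y)=\|y-c\|+e(y)\ \ge\ \|z(y)-c\| .$$
We show that
$$r\,|G_{in}|\le\sum_{y\in G_{in}}e(y)+\frac2g\sum_{y\in G}h(y)^2. \tag{5}$$

*Case I: $\|c-z\|>g/2$.* Each $y\in G_{in}$ has $h(y)\ge g/2-r/8\ge g/4$. So $2h(y)^2/g\ge g/8>r$, and (5) follows.

*Case II: $\|c-z\|\le g/2$.* Since $c$ is the centroid of $G$,
$$|G_{in}|\,(c-z)=\sum_{y\in G_{in}}(y-z)+\sum_{y\in G_{out}}(y-c).$$
On the left, $\|c-z\|\ge2r-r/4$. In the first sum, $\|y-z\|\le e(y)+r/8$. In the second sum, which is empty if $A=Z$, we have $h(y)\ge g/2$, so $\|y-c\|\le h(y)\le2h(y)^2/g$. Taking norms gives (5).

Over all parts, $\sum_y h(y)^2\le2\lambda+2\lambda$. Summing (5) over the parts proves (4).

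*Summing the charges.* Each value of $W$ occurs at most once, and $W=0$ contributes at most $\lambda$. For $W\ge1$, (4) shows that
$$r\le\frac2W\sum_{i\le W}e(y_i)\qquad\text{or}\qquad r\le\min\Big\{g,\frac{16\lambda}{gW}\Big\}.$$
By Fact 2, charges of the first kind total at most $16\sum_i e(y_i)^2\le16\lambda$. Charges of the second kind occur only for finite $g$, and total at most
$$\int_0^\infty\min\Big\{g,\frac{16\lambda}{gw}\Big\}^2\,dw=32\lambda .$$
So $A$ receives at most $49\lambda$. ∎

**Theorem 4.** *Suppose the solver is $\beta$-accurate and the optimal cost never exceeds $\Delta\cdot\mathrm{OPT}_{t_0}$. Then centroidal OnlineCC has $\mathbb E[F]=O\big(\frac k\gamma\log(2\beta\Delta)\big)$, whatever the length of the stream.*

*Proof.* Fix $\mu>0$, and consider the completed epochs with $\phi_{prev}\in[\mu,2\mu)$. From each, put into $I$ the arrivals up to and including the first that makes $S>\gamma\phi_{prev}$. By Lemma 1, Theorem 3 applies with $\lambda=4\mu$. Each epoch contributes at least $\gamma\mu$ to the sum, so there are $O(k/\gamma)$ such epochs.

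Call an epoch *good* if $\phi_{prev}\le2\beta\Delta\,\mathrm{OPT}_{t_0}$. Since always $\phi_{prev}\ge\mathrm{OPT}_{t_0}$, every run has $O(\frac k\gamma\log(2\beta\Delta))$ good epochs. By Markov's inequality, each epoch that starts is good with probability at least $1/2$, given the past. So the expected number of epochs is at most twice this bound. ∎

Theorem 3 also applies to an algorithm that reclusters at every step. Say that it *follows a $\beta$-approximate leader* if $C_{t-1}$ always consists of the centroids of a partition of $P_{t-1}$ into at most $k$ parts, of cost at most $\beta\,\mathrm{OPT}_{t-1}$.

**Corollary 2.** *On a stream of diameter $R$, following a $\beta$-approximate leader gives*
$$\sum_{t=2}^nD^2(x_t,C_{t-1})=O\big(k\,(\beta\,\mathrm{OPT}_n+R^2)\big).$$

*Proof.* Apply Theorem 3 with $\lambda=\beta\,\mathrm{OPT}_n+R^2$. Centroids lie in the convex hull of the stream, so no term is truncated. ∎

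## 5 Lower Bounds

In this section the summary is exact, so that $Q=P_t$. Unless stated otherwise, a query follows every point.

### 5.1 The Bounds Are Attained

**Theorem 5.** *Let $t_0=(k+1)\lceil1/\gamma\rceil$ and $n>t_0$. For either variant of OnlineCC with a $\beta$-accurate solver, there is an adaptively chosen stream of $n$ points with $\Delta\le2n/t_0$ and*
$$\mathbb E[F]+1\ge\frac{k+1}{5\beta\gamma}\,\ln\frac n{t_0}.$$
*For a deterministic solver the stream can be fixed in advance. For $k$-means++, the inequality holds with $\beta$ replaced by $1$.*

*Proof.* All points are copies of $k+1$ orthonormal vectors. Begin with $\lceil1/\gamma\rceil$ copies of each. Two of the vectors must share a center, so $\mathrm{OPT}_{t_0}\ge t_0/(k+1)$. Leaving out the least frequent vector gives $\mathrm{OPT}_t\le2t/(k+1)$. This bounds $\Delta$.

At any time, some vector is at squared distance at least $1/2$ from all current centers. Send that vector next. An epoch that starts at time $a$ then has length $L\le2\gamma\phi_{prev}+1$. Given the past,
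$$\mathbb E\Big[\ln\frac{a+L}{a}\Big]\le\frac{\mathbb E[L]}{a}\le\frac{4\beta\gamma}{k+1}+\frac1{t_0}\le\frac{5\beta\gamma}{k+1}.$$
These logarithms sum to $\ln(n/t_0)$ over the $F+1$ epochs, which proves the inequality. A deterministic solver can be simulated in advance.

On these inputs, $k$-means++ samples $k$ of the vectors without replacement, in proportion to their multiplicities. Equivalently, give each vector an exponential clock whose rate is its multiplicity, and omit the last to ring. A more frequent vector is no more likely to be omitted. So the omitted vector has expected multiplicity at most $a/(k+1)$, and $\mathbb E[\phi_{prev}]\le2a/(k+1)$. This is the estimate used above, with $\beta=1$. Moving to centroids only lowers $\phi_{prev}$. ∎

For constant $\beta$ and large $n$, this matches Theorems 2 and 4.

The same adversary makes any deterministic online algorithm with $k$ centers pay at least $1/2$ per point, while $\mathrm{OPT}_n\le2n/(k+1)$. With Corollary 2, the deterministic competitive ratio of online $k$-means is therefore $\Theta(k)$.

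For randomized solvers on a fixed stream, we use geometrically growing points, in the style of the lower bound in [9].

**Lemma 6.** *Let $k\ge2$ and $M=16\beta k^2$. For every $J\ge1$ there is a fixed stream with $\Delta\le M^J$ on which $\mathbb E[F]\ge(k-1)J/2$, for every $\beta$-accurate solver whose centers lie in the span of its input.*

*Proof.* Initialize on $k+1$ orthonormal vectors, so $\mathrm{OPT}_{t_0}=1$. In round $j=1,\dots,J$, send $k-1$ vectors of squared norm $M^j$, each orthogonal to all earlier points. Centers at the origin and at these vectors show that $\mathrm{OPT}_t\le4kM^{j-1}$ during round $j$.

Each round has at most $k$ solver calls, counting the initialization with round $1$. The sum of all values $\phi_{prev}$ produced by the end of round $j$ thus has expectation at most $8\beta k^2M^{j-1}=M^j/2$. With probability at least $1/2$, they are all below $M^j$. Each point of round $j$ adds at least $M^j$ to $S$, so in that event each causes a fallback. ∎

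### 5.2 Centroids and Sequential Updates Are Both Needed

**Lemma 7.** *Let $\gamma\le1/4$.*

*(a) With a certain deterministic $3$-accurate solver that does not return centroids, OnlineCC can have $F=\Omega\big(\frac k\gamma\log\frac{\gamma n}k\big)$ for large $n$, while $\Delta=1$.*

*(b) If the centers stay fixed between fallbacks, then even with an exact solver, $F$ is unbounded over streams with $\Delta\le3/2$.*

*Proof.* Take $k$ locations $u_1,\dots,u_k$ far apart on a line, with $\lceil1/\gamma\rceil$ points at each. Move two of the points at $u_1$ to $u_1\pm1$. The optimal cost is $2$.

(a) The solver returns the optimal centers, except that it shifts the center of a lightest cluster by $2/\sqrt w$, where $w$ is the weight of that cluster. Then $\phi_{prev}=6$. The stream sends copies of that cluster's location, which leaves the optimum unchanged. After $L$ copies,
$$S=\sum_{i<L}\frac{4w}{(w+i)^2}\ge\frac{4L}{w+L}.$$
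This exceeds $6\gamma$ once $L=\lceil3\gamma w\rceil$. So each epoch multiplies one smallest weight by at most $1+4\gamma\le2$. The weights stay within a factor $2$ of one another, and all end at $n/(2k)$ or more. The bound follows.

(b) Fix any $N$, and send $N$ batches, with a query after each. For a batch, pick a cluster of weight $w$ and centroid $c$, and send $4Nw$ copies of $c+1/\sqrt{Nw}$. Placing the center at the new location shows that the optimum rises by at most $1/N$. So it never exceeds $3$. With fixed centers, the batch makes $S=4>\gamma\phi_{prev}$, and so causes a fallback. ∎

## 6 Conclusion

We showed that OnlineCC calls its batch solver $O(\frac k\gamma\log(n\Delta))$ times on every stream, that returning centroids removes the dependence on $n$, and that both bounds are attained. The two inequalities behind these results, Theorems 1 and 3, do not refer to the algorithm and may apply to other methods that recompute only when their cost has grown.

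Two questions remain open. (1) On streams fixed in advance, does $k$-means++ save the factor $\log k$ that Lemma 6 leaves possible? (2) Does Theorem 4 hold when the centroids are computed from an arbitrary coreset rather than from groups of input points?

## References

[1] J. MacQueen, "Some methods for classification and analysis of multivariate observations," *Fifth Berkeley Symposium*, 1967.

[2] S. Har-Peled and S. Mazumdar, "On coresets for k-means and k-median clustering," *STOC*, 2004.

[3] N. Ailon, R. Jaiswal, and C. Monteleoni, "Streaming k-means approximation," *NIPS*, 2009.

[4] M. R. Ackermann, M. Märtens, C. Raupach, K. Swierkot, C. Lammersen, and C. Sohler, "StreamKM++: A clustering algorithm for data streams," *J. Exp. Algorithmics*, 2012.

[5] D. Arthur and S. Vassilvitskii, "k-means++: The advantages of careful seeding," *SODA*, 2007.

[6] Y. Zhang, K. Tangwongsan, and S. Tirthapura, "Streaming k-means clustering with fast queries," arXiv:1701.03826.

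[7] V. Cohen-Addad, D. P. Woodruff, and S. Zhou, "Streaming Euclidean k-median and k-means with o(log n) space," *FOCS*, 2023.

[8] V. Cohen-Addad, B. Guedj, V. Kanade, and G. Rom, "Online k-means clustering," arXiv:1909.06861.

[9] S. Lattanzi and S. Vassilvitskii, "Consistent k-clustering," *ICML*, 2017.

[10] H. Fichtenberger, S. Lattanzi, A. Norouzi-Fard, and O. Svensson, "Consistent k-clustering for general metrics," *SODA*, 2021.

[11] V. Cohen-Addad, L. Wang, D. P. Woodruff, and S. Zhou, "Fast, space-optimal streaming algorithms for clustering and subspace embeddings," arXiv:2504.16229.

[12] R. Bhattacharjee, J. Imola, M. Moshkovitz, and S. Dasgupta, "Online k-means clustering on arbitrary data streams," arXiv:2102.09101.

[13] D. Fotakis, G. Piliouras, and S. Skoulakis, "Efficient online learning for dynamic k-clustering," *ICML*, 2021.

[14] R. R. Mettu and C. G. Plaxton, "The online median problem," *SIAM J. Computing*, 2003.

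[15] S. Har-Peled and M. Mendel, "Fast construction of nets in low-dimensional metrics and their applications," *SIAM J. Computing*, 2006.

[16] D. D. Sleator and R. E. Tarjan, "Amortized efficiency of list update and paging rules," *Communications of the ACM*, 1985.

[17] G. H. Hardy, J. E. Littlewood, and G. Pólya, *Inequalities*, Cambridge University Press, 1934.
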